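\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\ran}{Ran}

\title{A spectral gap threshold for uniform error bounds of the ensemble transform Kalman filter with multiplicative covariance inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In data assimilation, the ensemble transform Kalman filter (ETKF) is commonly stabilized by multiplicative covariance inflation.
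Since a dissipative equation has only finitely many unstable directions, one expects that a suitable ensemble size $N$ and inflation factor $\alpha$ bring the error down to the level $\gamma$ of the observation noise.
We ask which property of the equation guarantees this.
We consider parabolic equations $du/dt=-Au+f$ on a Hilbert space, fully observed with Gaussian noise, where $f$ is smooth, bounded, possibly nonlocal, and $L$-Lipschitz.
Let $G$ be the supremum of the gaps between the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $A$.
For $G<2L$ we construct two counterexamples, valid for every $\alpha\ge1$ whenever $\gamma\sqrt N$ is small.
If $L>\lambda_1$, there is a time-periodic equation whose true state is a saddle with one unstable direction, and for which the ETKF converges almost surely to a wrong equilibrium unless all members start on the stable manifold of the saddle.
If $L>\lambda_4$, then for each observation interval there are an autonomous equation and a random true state for which, from any independent initial ensemble, the mean squared error has upper limit at least $c(N+\log(\alpha/\gamma))^{-2}$.
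For $G>2L$, an $O(\gamma^2)$ bound holds for frequent observations, small noise, and suitable $N$, $\alpha$ and initial covariance.
Thus, for $L>\lambda_4$, the threshold for a guarantee over the whole class is $G=2L$, the same as for the existence of inertial manifolds.
\end{abstract}

\section{Introduction}

Data assimilation reconstructs the state of an evolving system from a model and a sequence of noisy measurements.
A filter does this in cycles, each made of a prediction by the model and an analysis that corrects the prediction with the newest measurement.
A basic requirement is accuracy: if the noise has size $\gamma$, the mean squared error should eventually be $O(\gamma^2)$ and remain so.

The ensemble Kalman filter (EnKF) \cite{Evensen} computes the correction from the sample covariance of $N$ model states.
The ensemble transform Kalman filter (ETKF) \cite{Bishop} is a widely used deterministic version.
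Because the sample covariance tends to be too small, it is inflated in practice.
Additive inflation adds a fixed positive operator, and so supplies directions that the ensemble lacks.
Multiplicative inflation \cite{Anderson} stretches the ensemble about its mean by a factor $\alpha\ge1$, and leaves it to the dynamics to supply the directions.

For additive inflation, accuracy is known in infinite dimensions.
Kelly, Law and Stuart \cite{KLS} treat full observations, and Biswas and Branicki \cite{BB} and Sanz-Alonso and Waniorek \cite{SW} treat partial observations, including the two-dimensional Navier--Stokes equations.
For multiplicative inflation, Takeda and Sakajo \cite{TS} bound the error of the ETKF on a Hilbert space over finite times.
Their uniform-in-time bound is stated for a finite-dimensional space and an ensemble of full rank, and they suggest that in infinite dimensions the number of unstable directions should take the place of the dimension.
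Several results point the same way.
Gonz\'alez-Tokman and Hunt \cite{GH} prove accuracy for well-initialized ensembles in finite-dimensional hyperbolic systems with small bounded noise.
Cheng, Sanz-Alonso and Waniorek \cite{CSW} show that for linear hyperbolic models the required ensemble size depends on the unstable dimension and the effective rank of the initial covariance, and not on the state dimension.
Takeda and Miyoshi \cite{TM} relate the minimum ensemble size numerically to the number of positive Lyapunov exponents.
In the opposite direction, Kelly, Majda and Tong \cite{KMT} construct a finite-dimensional model on which ensemble filters blow up.

The purpose of this paper is to determine what multiplicative inflation needs from an infinite-dimensional model when the observations are complete and $N$ and $\alpha$ may be tuned freely.
We work with the equations $du/dt=-Au+f$, where $A$ has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$ and $f$ is any smooth bounded map with Lipschitz constant $L$.
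Every such equation has finitely many unstable directions and admits a very simple accurate filter (Remark~\ref{rem:simple}).
For the ETKF, however, the deciding quantity is
\[
 G=\sup_{i\ge1}\,(\lambda_{i+1}-\lambda_i).
\]

Our main results concern $G<2L$, and hold for all $\alpha\ge1$ provided that $\gamma\sqrt N$ is below a constant depending on the model and the observation interval.
For $L>\lambda_1$, Theorem~\ref{thm:periodic} gives a time-periodic bistable equation on which the ETKF almost surely leaves the true state, a saddle, and converges to another equilibrium.
The only exceptions are initial ensembles contained in the stable manifold of the saddle.
For $L>\lambda_4$ and a given observation interval, Theorem~\ref{thm:autonomous} gives an autonomous equation and a random true state for which, from an independent initial ensemble, an $O(\gamma^2)$ bound requires $N+\log\alpha$ to be at least of order $1/\gamma$.
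To show that the constant $2$ is sharp, we prove in Theorem~\ref{thm:gap} that $G>2L$ gives accuracy with fixed $N$ and $\alpha$, for frequent observations, small noise and a suitable initial covariance.

The inequality $G>2L$ is the sharp spectral gap condition for inertial manifolds \cite{FST,Miklavcic,Romanov}, and we borrow two tools from that theory.
One is the invariant cone.
The other is the periodic linear equation of Eden, Kalantarov and Zelik \cite{EKZ}, all of whose solutions decay faster than any exponential.
Our contribution is to show that the absence of a gap can defeat the filter, although the filter receives a complete observation in every cycle.

The paper is organized as follows.
Section~\ref{sec:setup} describes the model and the algorithm.
Section~\ref{sec:results} contains the three theorems, and Section~\ref{sec:discussion} discusses their scope.
The linear equation used in both counterexamples is constructed in the appendix.

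\section{Filtering problem and algorithm}\label{sec:setup}

\subsection{Notations}
Let $\U$ be a real Hilbert space with inner product $\ip\cdot\cdot$, norm $|\cdot|$ and orthonormal basis $(\phi_i)_{i\ge1}$.
We write $\|\cdot\|$ for the operator norm, $\preceq$ for the order of self-adjoint operators, and $B(v,\rho)$ for the closed ball.
The orthogonal projection onto $\operatorname{span}\{\phi_1,\dots,\phi_k\}$ is $P_k$, and $Q_k=I-P_k$.
The letter $M$ denotes constants that may change from line to line.

For an ensemble $V=[v^{(n)}]_{n=1}^N\in\U^N$ with $N\ge2$, the mean, the normalized deviation and the covariance are
\[
 m=\frac1N\sum_{n=1}^N v^{(n)},\qquad
 X=\frac{[v^{(n)}-m]_{n=1}^N}{\sqrt{N-1}}:\R^N\to\U,\qquad C=XX^*.
\]
The size of $V$ along a unit vector $\zeta$ is measured by
\begin{equation}\label{eq:row}
 |V|_\zeta^2=\frac1N\sum_{n=1}^N\ip{\zeta}{v^{(n)}}^2=\ip\zeta m^2+\frac{N-1}N|X^*\zeta|^2 .
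\end{equation}

Fix a smooth function $\kappa$ with $\kappa=1$ on $[0,1]$, $\kappa=0$ on $[3,\infty)$ and $-1\le s\kappa'(s)\le0$, which is possible since $\log3>1$.
The cutoff $\chi_\rho(v)=\kappa(|v|/\rho)v$ is smooth and $1$-Lipschitz, is the identity on $B(0,\rho)$, and vanishes outside $B(0,3\rho)$.

\subsection{State space model}
The model is
\begin{equation}\label{eq:model}
 \frac{du}{dt}=-Au+f(t,u).
\end{equation}
Given an observation interval $h>0$, let $\Psi_j$ be its solution map from time $(j-1)h$ to time $jh$.
The true state is $u_j=\Psi_j(u_{j-1})$, where $u_0$ may be random.
The next two assumptions are in force throughout.

\begin{assumption}
The operator $A$ is self-adjoint, with $A\phi_i=\lambda_i\phi_i$ and $0<\lambda_1\le\lambda_2\le\cdots\to\infty$.
The map $f$ belongs to the class $\mathcal N_L$ of smooth maps $\R\times\U\to\U$ such that $f$ and $D_u^2f$ are bounded and $\|D_uf\|\le L$.
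\end{assumption}

\begin{assumption}
The observations are $y_j=u_j+\gamma\xi_j$ with $\gamma>0$.
The coordinates of the $\xi_j$ in the basis $(\phi_i)$ are independent standard Gaussian variables, independent of the pair formed by $u_0$ and the initial ensemble $V_0$.
\end{assumption}

Only finite-rank operators determined by the past are applied to the white noise $\xi_j$.
We write $\F_j=\sigma(u_0,V_0,\xi_1,\dots,\xi_j)$.
For autonomous $f$, large balls are invariant and the vector field is one-sided Lipschitz, so the three assumptions of the infinite-dimensional theory in \cite{TS} hold.

\begin{lemma}\label{lem:flow}
The map $\Psi_j$ is $e^{Lh}$-Lipschitz, and $|\Psi_j(v)|\le e^{-\lambda_1h}|v|+h\sup|f|$.
Moreover, with $M=M(f,h)$,
\begin{align}
 |\Psi_j(v+d)-\Psi_j(v)-e^{-hA}d|&\le(e^{Lh}-1)|d|,\label{eq:duhamel}\\
 |\Psi_j(v+d)-\Psi_j(v)-D\Psi_j(v)d|&\le M|d|^2.\label{eq:taylor}
\end{align}
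\end{lemma}
\begin{proof}
Differences of solutions, and solutions of the linearized equation, satisfy
\begin{equation}\label{eq:variational}
 \frac{dx}{dt}=-Ax+B(t)x,\qquad\|B(t)\|\le L.
\end{equation}
Hence $|x(t)|\le e^{Lt}|x(0)|$.
The remaining estimates follow from Duhamel's formula, using the bound on $D_u^2f$ and Gronwall's inequality for \eqref{eq:taylor}.
\end{proof}

\begin{remark}\label{rem:simple}
This filtering problem is easy for every $A$ and $L$, by the standard argument of \cite{HOT,Brett}.
By Duhamel's formula, $Q_k\Psi_j$ has Lipschitz constant at most $e^{-\lambda_{k+1}h}+Le^{Lh}/\lambda_{k+1}$, which is below $1/2$ for large $k$.
If $\E[|u_0|^2]<\infty$, the estimator $w_j=P_ky_j+Q_k\Psi_j(w_{j-1})$, $w_0=0$, therefore satisfies $\limsup_j\E[|w_j-u_j|^2]\le\frac43k\gamma^2$.
\end{remark}

\subsection{The ETKF with multiplicative inflation}

\begin{definition}
Let $\alpha\ge1$ and $V_0\in\U^N$.
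The ETKF repeats the following steps for $j\ge1$.
\begin{enumerate}[label=(\Roman*)]
\item (Prediction) Set $\wh v_j^{(n)}=\Psi_j(v_{j-1}^{(n)})$.
Let $\wh m_j$, $\wh X_j$, $\wh C_j$ be the mean, normalized deviation and covariance of this ensemble $\wh V_j$.
\item (Analysis) Put
\[
 K_j=\alpha^2\wh C_j(\alpha^2\wh C_j+\gamma^2I)^{-1},\qquad
 T_j=(I_N+\alpha^2\gamma^{-2}\wh X_j^*\wh X_j)^{-1/2}.
\]
Let $V_j$ be the ensemble with mean $m_j=\wh m_j+K_j(y_j-\wh m_j)$ and normalized deviation $X_j=\alpha\wh X_jT_j$.
\end{enumerate}
\end{definition}

The errors $e_j=m_j-u_j$ and $\wh e_j=\wh m_j-u_j$ are related by
\begin{equation}\label{eq:error}
 e_j=(I-K_j)\wh e_j+\gamma K_j\xi_j .
\end{equation}
Let $\Pi_j$ be the orthogonal projection onto $\ran\wh X_j$.
It is $\F_{j-1}$-measurable and has rank less than $N$, so $\E[|\Pi_j\xi_j|^2\mid\F_{j-1}]\le N-1$.

\begin{lemma}\label{lem:analysis}
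The following hold for $j\ge1$.
\begin{enumerate}[label=(\roman*)]
\item We have $\ran X_j=\ran\wh X_j$, $C_j=\gamma^2K_j$ and $0\preceq K_j\preceq\Pi_j$.
In particular, $|v_j^{(n)}-m_j|\le\gamma\sqrt N$ for all $n$.
\item For every unit vector $\zeta$,
\[
 |V_j|_\zeta\le\alpha\bigl(1+\gamma^{-1}|\wh e_j|+|\Pi_j\xi_j|\bigr)|\wh V_j|_\zeta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The analysis keeps the singular vectors of $\wh X_j$ and replaces each singular value $s$ by $\alpha s(1+\alpha^2s^2/\gamma^2)^{-1/2}$.
The corresponding eigenvalue of $K_j$ is $\alpha^2s^2/(\alpha^2s^2+\gamma^2)$.
This proves (i).
Since $\alpha^2s/(\alpha^2s^2+\gamma^2)\le\alpha/(2\gamma)$, we also have
\[
 |\ip\zeta{m_j-\wh m_j}|\le\frac\alpha{2\gamma}|\wh X_j^*\zeta|\,|\Pi_j(\gamma\xi_j-\wh e_j)|,
 \qquad |X_j^*\zeta|\le\alpha|\wh X_j^*\zeta|.
\]
Now (ii) follows from \eqref{eq:row} and $|\wh X_j^*\zeta|\le\sqrt2\,|\wh V_j|_\zeta$.
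\end{proof}

\section{Lower and upper bounds for the filtering error}\label{sec:results}

\subsection{Convergence to a wrong state for time-periodic dynamics}

Inflation enlarges the ensemble by at most $\alpha^j$ in $j$ cycles.
It therefore cannot prevent collapse near a state that attracts faster than any exponential.
We shall place the true state at a saddle between two such states.
The first lemma shows that the mean has a fixed chance of leaving the saddle, however small the ensemble is at the start.

\begin{lemma}\label{lem:saddle}
Let $g,b>0$, and let $\Lambda$ act as $e^{gh}$ on $\phi_1$ and as $e^{-hA}$ on $\phi_1^\perp$.
Consider the ETKF with $\Psi_j=\Lambda$ and $u_j=0$, started from a deterministic ensemble that is not contained in $\phi_1^\perp$ and satisfies $C_0\preceq\gamma^2I$.
Put $x_j=\ip{m_j}{\phi_1}$.
Then there is a deterministic $J\ge1$ such that
\[
 \Prob\bigl(|x_j|\le3b\text{ for }1\le j<J,\ \text{ and }|x_J|\ge b\bigr)\ge p_1,
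\]
where $p_1>0$ depends only on $b$, $gh$ and $\gamma$.
\end{lemma}
\begin{proof}
The operators $C_j$ and $K_j$ are deterministic, and $m_j$ is Gaussian.
Its covariance is at most $C_j$, by induction from \eqref{eq:error}, because $\wh C_j=\Lambda C_{j-1}\Lambda$ and
\[
 (I-K_j)\alpha^2\wh C_j(I-K_j)+\gamma^2K_j^2=\gamma^2K_j .
\]
Thus $\operatorname{Var}x_j\le s_j^2:=\ip{\phi_1}{C_j\phi_1}$.

Suppose first that $s_0>0$, so that all $s_j$ are positive.
For $v\in\ran X_j$, let $I_j(v)=\min\{|c|^2:X_jc=v\}$.
Since $\Lambda$ is injective and $C_j^{-1}=\alpha^{-2}\wh C_j^{-1}+\gamma^{-2}I$ on $\ran X_j$, we have
\[
 I_j(\Lambda v)=\alpha^{-2}I_{j-1}(v)+\gamma^{-2}|\Lambda v|^2,\qquad
 s_j^{-2}=\min\{I_j(v):\ip v{\phi_1}=1\}.
\]
Let $v$ be the minimizer at time $l\le j$.
Then $|v|^2\le\gamma^2s_l^{-2}$ and $|\Lambda^iv|^2\le e^{2ghi}+|v|^2$.
Using $e^{-gh(j-l)}\Lambda^{j-l}v$ as a competitor at time $j$ gives
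\begin{equation}\label{eq:spread}
 s_j^{-2}\le(1+j-l)e^{-2gh(j-l)}s_l^{-2}+M_0,\qquad M_0=\frac{\gamma^{-2}}{1-e^{-2gh}} .
\end{equation}
Put $M_1=2(1-e^{-2gh})^{-2}$ and $\eta^2=\min\{1/(2M_0),\,b^2/(4M_1)\}$.
By \eqref{eq:spread}, $s_j\ge\eta$ for all large $j$.
If $s_j<\eta$, then $M_0\le s_j^{-2}/2$, and \eqref{eq:spread} gives $s_l^2\le2(1+j-l)e^{-2gh(j-l)}\eta^2$.
Hence
\begin{equation}\label{eq:sum}
 s_j<\eta\quad\Longrightarrow\quad\sum_{l\le j}s_l^2\le M_1\eta^2\le b^2/4 .
\end{equation}
If instead $s_0=0$, then $s_j=0$ for all $j$ and $x_j=e^{ghj}x_0$ with $x_0\ne0$.

In both cases there is a first $J\ge1$ with $s_J\ge\eta$ or $|\E[x_J]|\ge2b$.
By \eqref{eq:sum} and Chebyshev's inequality, the event $\{|x_j|\le3b\text{ for }1\le j<J\}$ has probability at least $3/4$.
If $s_J<\eta$, Chebyshev's inequality also gives $\Prob(|x_J|<b)\le1/4$.
If $s_J\ge\eta$, then conditionally on $\F_{J-1}$ the variable $x_J$ is Gaussian with standard deviation $\gamma|K_J\phi_1|\ge\eta^2/\gamma$.
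Whatever its conditional mean, $|x_J|\ge b$ then has conditional probability at least $\Prob(Z\ge b\gamma/\eta^2)$, where $Z$ is standard Gaussian.
We can take $p_1=\frac34\Prob(Z\ge b\gamma/\eta^2)$.
\end{proof}

\begin{theorem}\label{thm:periodic}
Suppose that $G<2L$ and $\lambda_1<L$.
There is a time-periodic $f\in\mathcal N_L$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every solution of \eqref{eq:model} converges to one of the equilibria $0$, $\phi_1$, $-\phi_1$.
The origin is a hyperbolic saddle with one unstable direction and stable manifold $\phi_1^\perp$.
\item For every $h>0$ there is $r>0$ such that the following holds for the true state $u_j\equiv0$.
Let $N\ge2$, $\alpha\ge1$ and $\gamma\sqrt N\le r$, and let $V_0$ be any ensemble not contained in $\phi_1^\perp$.
Then, almost surely, either all members converge to $\phi_1$ or all converge to $-\phi_1$.
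In particular,
\[
 \liminf_{j\to\infty}\E[|e_j|^2]\ge1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the model.}
Write $x=\ip u{\phi_1}$ and choose $g>0$ with $\lambda_1+g<L$.
By smoothing $\min\{(1+g/\lambda_1)x,1\}$ for $x\ge0$, we obtain $\delta\in(0,1/4)$ and a smooth odd function $\sigma$ with $0\le\lambda_1\sigma'\le L$ and
\[
 \sigma(x)=(1+g/\lambda_1)x\ \ (|x|\le\delta),\qquad \sigma(x)>x\ \ (0<x<1),\qquad\sigma(x)=1\ \ (x\ge1-\delta).
\]
Apply Lemma~\ref{lem:shift} to the whole basis $(\phi_i)$, with $1$ in place of $h$, to obtain $S(t)$ with $\|S(t)\|\le L$ and its evolution operator $\Phi$.
Put $\rho=\delta/3$ and
\[
 f(t,u)=\lambda_1\sigma(x)\phi_1+S(t)\chi_\rho(u-\phi_1)+S(t)\chi_\rho(u+\phi_1).
\]
At each point at most one of the three terms has a nonzero derivative in $u$.
Hence $f\in\mathcal N_L$.
Moreover, $f$ is odd in $u$.

In $B(\phi_1,\delta)$, the difference $v=u-\phi_1$ solves $dv/dt=-Av+\kappa(|v|/\rho)S(t)v$.
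By Lemma~\ref{lem:shift}(i), $|v|$ decays at rate at least $\lambda_1$.
In particular, $B(\phi_1,\rho)$ is invariant, and there $v$ evolves by $\Phi$.
Outside $B(\pm\phi_1,\delta)$, the equation decouples into $dx/dt=\lambda_1(\sigma(x)-x)$ and linear decay on $\phi_1^\perp$.
Consequently the sign of $x$ is preserved.
Also, for each $b\in(0,\delta)$, the half-space $\{x\ge b\}$ is invariant, and on it $|u-\phi_1|$ decays at some rate $c=c(b)>0$.
This proves (i).

Now fix $h$ and put $b=\delta e^{-gh}/4$.
Then $\Psi_j=\Lambda$ on $\{|x|\le4b\}$, and
\begin{equation}\label{eq:half}
 x\ge b\quad\Longrightarrow\quad\ip{\Psi_j(u)}{\phi_1}\ge e^{gh}b,\qquad|\Psi_j(u)-\phi_1|\le e^{-ch}|u-\phi_1| .
\end{equation}
Choose $r\in(0,b]$ such that
\begin{equation}\label{eq:r}
 (1+e^{Lh})r\le\min\{(e^{gh}-1)b,\ (1-e^{-ch})\rho/4\}.
\end{equation}
By Lemma~\ref{lem:analysis}(i), all members of $V_j$ lie within $r$ of $m_j$ for $j\ge1$.
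Let $\mathcal T$ be the event of convergence described in (ii).
In the rest of the proof, constants may depend on $f,h,N,\alpha,\gamma$ and on a radius $R$, but not otherwise on the ensemble or on the starting time $i\ge1$.

\emph{Step 2: capture.}
We claim that for every $R$ there is $p(R)>0$ such that
\begin{equation}\label{eq:capture}
 \Prob(\mathcal T\mid\F_i)\ge p(R)\quad\text{on }\{|m_i|\le R,\ |\ip{m_i}{\phi_1}|\ge b\}.
\end{equation}
By symmetry, assume $\ip{m_i}{\phi_1}\ge b$.
Let $\Delta_j=m_j-\wh m_j=K_j(\gamma\xi_j-\wh m_j)$, and let $\mathcal E_j$ be the event that $|\Delta_l|\le r$ for all $i<l\le j$.
On $\mathcal E_j$ we have $|m_l-\Psi_l(m_{l-1})|\le(1+e^{Lh})r$ for these $l$.
By \eqref{eq:half}, \eqref{eq:r} and induction,
\[
 \ip{m_l}{\phi_1}\ge b,\qquad|m_l-\phi_1|\le e^{-ch(l-i)}(R+1)+\rho/4 .
\]
Hence there is $i'\ge i$, with $i'-i$ depending only on $R$ and the fixed data, such that all members of $V_l$ lie in $B(\phi_1,\rho)$ for $i'\le l\le j$.
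The prediction is affine in this ball, and the analysis multiplies the deviation from the right.
Thus, on $\mathcal E_{j-1}$ and for $j>i'$,
\[
 \wh X_j=\alpha^{j-1-i'}\,\Phi(jh,i'h)\,X_{i'}T_{i'+1}\cdots T_{j-1}.
\]
Since $\|T_l\|\le1$ and $\|X_{i'}\|\le\gamma$, Lemma~\ref{lem:shift}(ii) shows that this decays faster than any exponential.
Enlarging the constant to cover $j\le i'$, we obtain
\[
 \|\wh X_j\|+\|K_j\|\le M2^{-(j-i)},\qquad|\wh m_j|\le M\qquad\text{on }\mathcal E_{j-1},\quad j>i .
\]

On $\mathcal E_{j-1}$, this gives two lower bounds for $\Prob(|\Delta_j|\le r\mid\F_{j-1})$.
First, $|\Delta_j|\le|\gamma\Pi_j\xi_j-\Pi_j\wh m_j|$, where $\Pi_j\xi_j$ is standard Gaussian in dimension less than $N$.
So the probability is at least a constant $p_0>0$.
Second, $\E[|\Delta_j|^2\mid\F_{j-1}]\le M4^{-(j-i)}$, so it is at least $1-Mr^{-2}4^{-(j-i)}$.
The event $\mathcal E=\bigcap_j\mathcal E_j$ therefore has conditional probability at least
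\[
 p(R):=\prod_{l\ge1}\max\{p_0,\,1-Mr^{-2}4^{-l}\}>0 .
\]
The same second moment bound shows that $\sum_j|\Delta_j|^2<\infty$ almost surely on $\mathcal E$.
On $\mathcal E$ we also have $X_j\to0$ and $|m_j-\phi_1|\le e^{-\lambda_1h}|m_{j-1}-\phi_1|+|\Delta_j|$ for $j>i'$.
Hence all members converge to $\phi_1$, and \eqref{eq:capture} follows.

\emph{Step 3: capture is certain.}
No $V_j$ is contained in $\phi_1^\perp$.
Indeed, the prediction preserves the sign of $x$ for each member.
If $\wh X_j^*\phi_1\ne0$, then $X_j^*\phi_1\ne0$ because $T_j$ is invertible.
Otherwise the analysis does not change the $x$-coordinates.

By Lemma~\ref{lem:flow} and \eqref{eq:error}, $\E[|m_j|\mid\F_{j-1}]\le e^{-\lambda_1h}|m_{j-1}|+M$ for $j\ge2$.
Thus
\begin{equation}\label{eq:tight}
 \sup_{j\ge i}\E[|m_j|\mid\F_i]\le|m_i|+M_2,
\end{equation}
with $M_2$ independent of $R$.
Suppose that $|m_i|\le R$ and $|\ip{m_i}{\phi_1}|<b$, and apply Lemma~\ref{lem:saddle} to the linear filter started from $V_i$ and driven by the same noise.
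On the event in that lemma, all members stay in $\{|x|\le4b\}$ before time $i+J$, so the two filters agree through time $i+J$.
By \eqref{eq:tight} and Markov's inequality, with conditional probability at least $p_1/2$,
\[
 |\ip{m_{i+J}}{\phi_1}|\ge b,\qquad|m_{i+J}|\le R':=2(R+M_2)/p_1 .
\]
Together with \eqref{eq:capture}, this yields
\[
 \Prob(\mathcal T\mid\F_i)\ge\min\{p(R),\,p_1p(R')/2\}>0\quad\text{on }\{|m_i|\le R\}.
\]
By \eqref{eq:tight} and Fatou's lemma, $\liminf_i|m_i|<\infty$ almost surely.
Hence $\limsup_i\Prob(\mathcal T\mid\F_i)>0$ almost surely.
By L\'evy's zero--one law, $\Prob(\mathcal T\mid\F_i)$ converges to the indicator of $\mathcal T$, so $\Prob(\mathcal T)=1$.
The bound on the mean squared error follows from Fatou's lemma.
\end{proof}

\subsection{Lower bound for autonomous dynamics}

An autonomous model must carry its own clock, which the ensemble knows only approximately.
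We therefore use a different mechanism, a deterministic version of the upscale growth of small-scale errors described by Lorenz \cite{Lorenz}.
A high mode is first left to decay until the ensemble has almost no component in it.
The true state then receives a tiny perturbation in this mode, and the past observations do not reveal which mode it will be.
Finally the dynamics carries the perturbation to a low mode and amplifies it.

\begin{theorem}\label{thm:autonomous}
Suppose that $G<2L$ and $\lambda_4<L$, and let $h>0$.
There are an autonomous $f\in\mathcal N_L$, a bounded random initial state $u_0$, and constants $r\in(0,1)$ and $c,M>0$ with the following property.
Let $N\ge2$, $\alpha\ge1$ and $\gamma\sqrt N\le r$, and let $V_0$ be any ensemble independent of $u_0$.
Then there are arbitrarily late deterministic intervals $\mathcal I$ of at most $M(N+\log(\alpha/\gamma))^2$ integers such that
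\begin{equation}\label{eq:burst}
 \Prob\Bigl(\max_{j\in\mathcal I}|e_j|>r\Bigr)\ge\frac34 .
\end{equation}
Consequently,
\begin{equation}\label{eq:lower}
 \limsup_{j\to\infty}\E[|e_j|^2]\ge\frac c{(N+\log(\alpha/\gamma))^2}.
\end{equation}
\end{theorem}

\begin{proof}
No constant in this proof depends on $N$, $\alpha$, $\gamma$ or $V_0$.
Choose $g\in(0,\lambda_4]$ and $L_1$ with
\[
 \max\{(G+g)/2,\ \lambda_4+g\}<L_1<L .
\]
Put $\psi_1=\phi_4$.
Given $\psi_i$ with eigenvalue $\mu_i$, let $\psi_{i+1}$ be the first basis vector whose eigenvalue is at least $\mu_i+g$.
Then
\begin{equation}\label{eq:mu}
 g\le\mu_{i+1}-\mu_i\le G+g,\qquad gi\le\mu_i\le Mi .
\end{equation}
Let $z$ and $w$ be the components of $u$ in $\mathcal Z=\operatorname{span}\{\phi_1,\phi_2,\phi_3\}$ and in the closed span $\mathcal W$ of the $\psi_i$.
The map $f$ will neither depend on nor act on the remaining modes.

\emph{Step 1: a horseshoe in $\mathcal Z$.}
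For $s\in\{0,1,2,3\}$, define
\[
 H(p_1,p_2)=\bigl(20(p_1-3s),\ p_2/20+3s\bigr)\quad\text{on }R_s=[3s-1,3s+1]\times[-1,10].
\]
The four rectangles are disjoint, and so are their images.
For a sequence $(\omega_\ell)_{\ell\ge0}$ in $\{0,1,2,3\}$, put
\begin{equation}\label{eq:code}
 p(\omega)=\Bigl(\sum_{i\ge0}3\omega_i20^{-i},\ 0\Bigr).
\end{equation}
Then $H^\ell(p(\omega))$ has first coordinate $\sum_{i\ge0}3\omega_{\ell+i}20^{-i}$, and lies in $R_{\omega_\ell}$ at distance more than $1/2$ from the boundary.

Choose $\varepsilon\in(0,1/6)$ and a smooth function $a:\R/\mathbb Z\to[0,1]$, supported in $[\varepsilon,1-2\varepsilon]$, with $(\mu_1+g)\int a>\mu_1$.
There is a smooth planar vector field $Y(\theta,p)$, $\theta\in\R/\mathbb Z$, compactly supported in $p$ and vanishing for $\theta\notin[1-2\varepsilon,1-\varepsilon]$, whose flow from $\theta=0$ to $\theta=1$ equals $H$ on the rectangles.
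To obtain it, shrink the rectangles affinely, translate them without collisions, expand them affinely onto their images, and cut off the velocity field of this motion.

Embed a solid torus $(\R/\mathbb Z)\times\{|p|\le R_0\}$ in $\mathcal Z$, with $R_0$ so large that the rectangles and the support of $Y$ lie in the open disc.
Extend $\partial_\theta+Y$ to a smooth compactly supported vector field $\widetilde Y$ on $\mathcal Z$.
Let $B(0,R_1)$ contain the solid torus.

\emph{Step 2: the model.}
Take $q$, $\tau=3qh$ and $S$ from Lemma~\ref{lem:shift} for the sequence $(\psi_i)$, with $\|S\|\le L_1$.
We take $q$ so large that $\varepsilon\tau>h$ and $\lambda_3+\tau^{-1}\sup\|D\widetilde Y\|\le L_1$.
Choose the following smooth functions:
\begin{itemize}
\item $\iota_s(p)\in[0,1]$, equal to $1$ on $R_s$, with disjoint compact supports in the open disc;
\item $\beta(t)\ge0$, supported in $[h/3,2h/3]$, with integral $1$;
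\item $\eta(t)\in[0,1]$, equal to $1$ on $[2,4]$ and supported in $(1,5)$.
\end{itemize}
Let $p_*=3+6/19$, the first coordinate in \eqref{eq:code} for the sequence $1222\cdots$, and put $\eta_k(p)=\eta(20^{k+1}(p_1-p_*))$.
The $\eta_k$ have disjoint supports.
If $p_1$ encodes a sequence beginning with the word $1\,2^k\,3$, where exponents denote repetition, then
\begin{equation}\label{eq:cylinder}
 20^{k+1}(p_1-p_*)\in[2,4],\qquad\text{so that }\eta_k(p)=1 .
\end{equation}
For $z=(\theta,p)$ with $0\le\theta<1$, define
\begin{align*}
 B(z)&=\iota_2(p)S(\tau\theta)+\iota_3(p)a(\theta)(\mu_1+g)\,\psi_1\psi_1^*,\\
 F(z)&=\iota_1(p)\beta(\tau\theta)\sum_{k\ge1}e^{-k^2}\eta_k(p)\psi_{2k},
\end{align*}
and extend both by zero outside the solid torus.
The series converges uniformly with all its derivatives.
Set
\[
 f(u)=A\chi_{R_1}(z)+\tau^{-1}\widetilde Y(z)+B(z)\chi_{2\rho}(w)+\rho F(z).
\]
The two diagonal blocks of $Df$ have norm at most $L_1$, and the only off-diagonal block is $O(\rho)$.
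We fix $\rho>0$ so small that $f\in\mathcal N_L$.

On the solid torus, and while $|w|\le2\rho$, the equation reads
\[
 \frac{dz}{dt}=\tau^{-1}\widetilde Y(z),\qquad\frac{dw}{dt}=-Aw+B(z)w+\rho F(z).
\]
One revolution takes time $\tau$, that is, $3q$ assimilation cycles.
The point $p$ moves only while $B$ and $F$ vanish.
So a revolution that begins with $p\in R_s$ executes on $w$ a command determined by the symbol $s$:
\begin{itemize}
\item[0.] Let $w$ decay freely.
\item[1.] Let $w$ decay, and force the mode $\psi_{2k}$ if $\eta_k(p)\ne0$.
\item[2.] Run one period of the equation of Lemma~\ref{lem:shift}.
\item[3.] Multiply the $\psi_1$-coordinate by a constant $\Gamma>1$, at instantaneous rate at most $g$, and let the other coordinates decay.
\end{itemize}

\emph{Step 3: the true state.}
Start from $w=0$ with a sequence beginning with $1\,2^k\,3$.
By \eqref{eq:cylinder} and Lemma~\ref{lem:shift}(ii) and (iii), the commands $1\,2^k$ produce $w=b_k\psi_1$, where $b_k$ depends only on $k$ and
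\[
 \rho\exp\bigl(-k^2-(k+1)\tau\mu_{2k}\bigr)\le b_k\le\rho e^{-k^2}.
\]
Put $\rho_0=\rho e^{-g\tau}/2$, and choose an integer $\nu_0\ge1$ with $\rho e^{-\nu_0^2}<\rho_0$ and $e^{-\mu_1\tau\nu_0}\le1/2$.
For $k\ge\nu_0$, let $d_k\ge1$ be the least integer with $\Gamma^{d_k}b_k\ge\rho_0$.
By \eqref{eq:mu}, $d_k\le Mk^2$.
Hence there is an integer $D$ such that $1+k+d_k\le D\nu^2$ whenever $\nu_0\le\nu\le k<2\nu$.

An \emph{episode} of order $\nu$ and index $k\in\{\nu,\dots,2\nu-1\}$ is the word
\[
 0^{2D\nu^2}\ 1\ 2^k\ 3^{d_k}\ 0\cdots0
\]
of total length $3D\nu^2$.
Fix a sequence of orders in which every $\nu\ge\nu_0$ occurs infinitely often.
Choose the indices independently and uniformly, and let $\omega$ be the concatenation of the episodes.
The initial state $u_0$ has $z=(0,p(\omega))$ and all other components zero.

By induction, at the start of each episode $w$ lies in the span of $\psi_1,\psi_3,\psi_5,\dots$ and $|w|\le\rho$.
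Indeed, the leading zeros reduce this old part of $w$ to norm at most $\rho/2$.
The commands $2^k$ move it into the span of $\psi_3,\psi_5,\dots$, where it is not amplified.
The new part ends on $\psi_1$ and never exceeds $\rho_0e^{g\tau}=\rho/2$.
Thus the true state satisfies $|w|\le\rho$ at all times.

Consider an episode of order $\nu$ and index $k$, other than the first episode.
Let $j_0$ be the assimilation time at which it starts, and put
\[
 j_1=j_0+6qD\nu^2,\qquad j_2=j_1+3q(1+k+d_k),\qquad\mathcal I=\{j_0,\dots,j_0+9qD\nu^2\}.
\]
Command $1$ starts at $j_1$, and the last command $3$ ends at $j_2\in\mathcal I$.
Of these times only $j_2$ is random.
We have shown that
\begin{equation}\label{eq:truth}
 \ip{u_{j_0}}{\psi_{2k}}=0,\qquad\ip{u_{j_2}}{\psi_1}\ge\rho_0 .
\end{equation}

Choose $r\in(0,1)$ with $3r<\rho_0$ and $2re^{Lh}\le\rho$, and so small that the following holds.
If a solution is within $2r$ of the true state at time $jh$, then on $[jh,(j+1)h]$ it lies over the solid torus, satisfies $\tau\theta(t)\equiv t+s\pmod\tau$ with a constant $|s|\le h/8$, and executes the same command as the true state.
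This is possible because the $z$-flow is Lipschitz over times up to $2\tau$ in both directions, the true orbit keeps a distance $1/2$ from the boundaries of the rectangles, and $B$ and $F$ vanish when $\tau\theta$ is within $h/8$ of $\tau\mathbb Z$.
Such a solution also has $|w|\le2\rho$ on this interval.

\emph{Step 4: the ensemble misses the forcing.}
Let $\nu=\lceil M_*(N+\log(\alpha/\gamma))\rceil$ with a sufficiently large constant $M_*\ge\nu_0$, and fix an episode of this order as above.
Let $O_k$ be the set of states whose $z$-component lies in the solid torus and satisfies $\eta_k(p)\ne0$.
These sets are disjoint.
Define
\begin{gather*}
 \mathcal E_1=\{|e_j|\le r\text{ for all }j\in\mathcal I\},\qquad
 \mathcal E_2=\{|\Pi_j\xi_j|\le e^{gh\nu/2}\text{ for all }j\in\mathcal I\},\\
 \mathcal E_3=\{\text{no member of }V_{j_1}\text{ lies in }O_k\}.
\end{gather*}
By Markov's inequality, $\Prob(\mathcal E_2^c)\le|\mathcal I|Ne^{-gh\nu}\le1/8$ if $M_*$ is large.

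To estimate $\Prob(\mathcal E_3^c)$, condition on $V_0$ and on the indices of all other episodes.
The index $k$ is still uniform.
Let $u^*$ be the solution whose symbols agree with $\omega$ up to and including the symbol $1$ of this episode, and equal $2$ afterwards.
It does not depend on $k$.
Up to time $j_1$, the solutions $u$ and $u^*$ execute the same commands and, by \eqref{eq:cylinder}, receive the same forcing.
So they differ only in $z$.
At $\ell$ revolutions before $j_1$, their coordinates $p_2$ agree and their coordinates $p_1$ differ by at most $20^{-k-\ell}$.
It follows that
\[
 \Bigl(\sum_{j\le j_1}|u_j-u_j^*|^2\Bigr)^{1/2}\le M20^{-\nu}.
\]
The total variation distance between the Gaussian laws of $(y_1,\dots,y_{j_1})$ under $u$ and under $u^*$ is therefore at most $M20^{-\nu}/\gamma$.
The ensemble $V_{j_1}$ is a function of these observations and $V_0$.
Under $u^*$ its law does not depend on $k$, and it meets at most $N$ of the $\nu$ sets $O_\nu,\dots,O_{2\nu-1}$.
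Averaging over $k$, we obtain
\[
 \Prob(\mathcal E_3^c)\le\frac N\nu+\frac{M20^{-\nu}}\gamma\le\frac18
\]
if $M_*$ is large.

\emph{Step 5: the three events are incompatible.}
Suppose that $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_3$ all occur.
By Lemma~\ref{lem:analysis}(i), every member of $V_j$, $j\in\mathcal I$, is within $2r$ of $u_j$.
Hence the members execute the same commands as the true state, each with its own phase offset $s$ in each cycle.
For $j_0<j\le j_2$, the factor in Lemma~\ref{lem:analysis}(ii) is at most
\begin{equation}\label{eq:factor}
 \alpha\bigl(1+2e^{Lh}/\gamma+e^{gh\nu/2}\bigr)\le e^{gh\nu},
\end{equation}
again if $M_*$ is large.

Between $j_0$ and $j_1$, each prediction multiplies the $\psi_{2k}$-coordinate of every member by $e^{-h\mu_{2k}}\le e^{-2gh\nu}$.
By \eqref{eq:truth} and \eqref{eq:factor},
\[
 |V_{j_1}|_{\psi_{2k}}\le2r\exp(-gh\nu\cdot6qD\nu^2).
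\]
Between $j_1$ and $j_2$ we follow a single direction.
It is $\psi_{2k}$ during command $1$, then the vectors $\zeta_l$ of Lemma~\ref{lem:shift}(iii) during the commands $2^k$, and finally $\psi_1$.
During command $1$, no member is forced in $\psi_{2k}$: the forcing acts only in the first cycle, $p$ is constant in that cycle, and $\mathcal E_3$ holds.
During the commands $2^k$, Lemma~\ref{lem:shift}(iii) shows that a prediction does not increase the followed coordinate of any member in absolute value, whatever its phase offset.
During the commands $3^{d_k}$, a prediction multiplies it by at most $e^{gh}$.
Including the analysis, each of these at most $3qD\nu^2$ cycles contributes a factor of at most $e^{2gh\nu}$.
Therefore
\[
 |\ip{m_{j_2}}{\psi_1}|\le|V_{j_2}|_{\psi_1}\le2r .
\]
By \eqref{eq:truth}, $|e_{j_2}|\ge\rho_0-2r>r$, which contradicts $\mathcal E_1$.

Hence $\Prob(\mathcal E_1)\le1/4$, which is \eqref{eq:burst}.
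By the union bound, $\E[|e_j|^2]\ge3r^2/(4|\mathcal I|)$ for some $j\in\mathcal I$.
There are infinitely many episodes of order $\nu$, and \eqref{eq:lower} follows.
\end{proof}

\begin{remark}
For this model, a bound $\limsup_j\E[|e_j|^2]=O(\gamma^2)$ as $\gamma\to0$ forces $N+\log\alpha\ge c'/\gamma$ for some $c'>0$, even if $N$ and $\alpha$ are tuned separately for each $\gamma$.
This follows from \eqref{eq:lower} when $\gamma\sqrt N\le r$, and is immediate otherwise.
In contrast, the estimator of Remark~\ref{rem:simple} attains $O(\gamma^2)$ with a fixed number of modes.
\end{remark}

\subsection{Error bound under the spectral gap condition}

A gap wider than $2L$ prevents the transport between high and low modes used above.
The following converse combines the classical cone estimate for inertial manifolds \cite{Romanov} with the idea, used in \cite{GH}, that a small ensemble follows the linearized dynamics.

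\begin{theorem}\label{thm:gap}
Suppose that $\lambda_{k+1}-\lambda_k>2L$ for some $k$.
There is $h_0>0$ such that, for each $h\in(0,h_0]$, there are $\alpha_0\ge1$, $\theta\in(0,1)$ and $M>0$ with the following property.
For every $f\in\mathcal N_L$ there is $\gamma_0>0$ such that the ETKF with
\[
 N=k+1,\qquad\alpha\ge\alpha_0,\qquad\gamma\le\gamma_0,\qquad C_0=\gamma^2P_k
\]
satisfies, for any initial mean and any true state,
\[
 \E[|e_j|^2]^{1/2}\le M\theta^j\,\E[|e_0|^2]^{1/2}+M\gamma,\qquad j\ge1 .
\]
\end{theorem}

\begin{proof}
Write $P=P_k$, $Q=Q_k$, $\Theta(x)=|Qx|^2-|Px|^2$ and $\mathcal K=\{\Theta\le0\}$.
Since $\lambda_{k+1}>2L$, there is $h_0>0$ such that
\[
 \theta_0:=\Bigl(\frac{1+e^{-2\lambda_{k+1}h}}2\Bigr)^{1/2}+e^{Lh}-1=1-\Bigl(\frac{\lambda_{k+1}}2-L\Bigr)h+O(h^2)
\]
is less than $1$ for $0<h\le h_0$.

We first control the ensemble.
Let $\bar\lambda=(\lambda_k+\lambda_{k+1})/2$ and $\delta=(\lambda_{k+1}-\lambda_k)/2-L>0$.
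Solutions of \eqref{eq:variational} satisfy
\[
 \frac12\frac d{dt}\Theta(x)\le-\lambda_{k+1}|Qx|^2+\lambda_k|Px|^2+L|x|^2=-\bar\lambda\Theta(x)-\delta|x|^2 .
\]
Let $x(0)\in\mathcal K$ be a unit vector.
Then $x(t)$ stays in $\mathcal K$, where $|x|\le\sqrt2|Px|$, and hence $\frac d{dt}|Px|\ge-(\lambda_k+2L)|Px|$.
So $|x(t)|\ge b:=e^{-(\lambda_k+2L)h}/\sqrt2$ on $[0,h]$, and
\[
 \Theta(x(h))\le-2\delta hb^2e^{-2\bar\lambda h},\qquad|x(h)|\le e^{Lh}.
\]
Consequently there is $\varepsilon_0>0$, depending only on $\lambda_k,\lambda_{k+1},L,h$, such that every vector within $\varepsilon_0$ of $x(h)$ lies in $\mathcal K$ and has norm at least $b/2$.

We claim that, for all $j\ge0$ and all $c\in\R^N$ with zero sum,
\begin{equation}\label{eq:cone}
 X_jc\in\mathcal K,\qquad\gamma|c|/2\le|X_jc|\le\gamma|c| .
\end{equation}
This holds for $j=0$, since $C_0=\gamma^2P$ and $N=k+1$.
If it holds for $j-1$, then \eqref{eq:taylor} gives
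\begin{equation}\label{eq:linearize}
 \wh m_j=\Psi_j(m_{j-1})+O(\gamma^2),\qquad\wh X_j=D\Psi_j(m_{j-1})X_{j-1}+O(\gamma^2),
\end{equation}
uniformly in $m_{j-1}$, $j$ and $\alpha$.
For small $\gamma$ it follows that $\wh X_jc\in\mathcal K$ and $|\wh X_jc|\ge b\gamma|c|/4$.
If $\alpha\ge4/b$, the $k$ nonzero eigenvalues of $K_j$ are at least $1/2$, and Lemma~\ref{lem:analysis}(i) gives \eqref{eq:cone} for $j$.
We also obtain
\begin{equation}\label{eq:gain}
 \|\Pi_j-K_j\|\le16/(\alpha b)^2 .
\end{equation}

We next estimate the error.
The space $\ran\Pi_j$ is $k$-dimensional and lies in $\mathcal K$, so $P$ maps it onto $\ran P$.
Given $v\perp\ran\Pi_j$, take $x\in\ran\Pi_j$ with $Px=Pv$.
Then $|Pv|^2=-\ip{Qv}{Qx}\le|Qv||Pv|$, so that $|Pv|\le|Qv|$.
By \eqref{eq:duhamel},
\[
 |\Psi_{j+1}(u_j+v)-\Psi_{j+1}(u_j)|\le\theta_0|v| .
\]
Apply this to the first term of $e_j=(I-\Pi_j)\wh e_j+(\Pi_j-K_j)\wh e_j+\gamma K_j\xi_j$, and use the Lipschitz bound for the other two.
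By \eqref{eq:linearize} and \eqref{eq:gain}, for small $\gamma$,
\[
 |\wh e_{j+1}|\le\bigl(\theta_0+16e^{Lh}(\alpha b)^{-2}\bigr)|\wh e_j|+e^{Lh}\gamma|\Pi_j\xi_j|+\gamma .
\]
Choose $\alpha_0\ge4/b$ so that the first factor is at most $\theta=(1+\theta_0)/2$.
We take $L^2$-norms and iterate.
The result follows from $|\wh e_1|\le e^{Lh}|e_0|+\gamma$ and $|e_j|\le|\wh e_j|+\gamma|\Pi_j\xi_j|$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Suppose that $L>\lambda_4$ and $G\ne2L$.
Then the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $G>2L$.
\item For every sufficiently small $h$ and every autonomous $f\in\mathcal N_L$, there are $N$, $\alpha$ and $M$ with the following property.
For every sufficiently small $\gamma$, some deterministic initial ensemble gives $\limsup_j\E[|e_j|^2]\le M\gamma^2$ for all bounded random $u_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
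If $G>2L$, Theorem~\ref{thm:gap} gives (ii).
If $G<2L$, then \eqref{eq:lower} contradicts (ii) as $\gamma\to0$.
\end{proof}

\begin{remark}
Let $A=I-\Delta$ on $L^2((\R/2\pi\mathbb Z)^d)$.
For $d\le2$ we have $G=\infty$, since sums of two squares have density zero.
Thus Theorem~\ref{thm:gap} applies for every $L$.
For $d\ge3$, the three-square theorem gives $G\le3$, while $\lambda_4=2$.
Thus Theorems~\ref{thm:periodic} and \ref{thm:autonomous} apply for every $L>2$.
\end{remark}

\section{Summary and discussion}\label{sec:discussion}

We have studied when tuning the ensemble size and the multiplicative inflation factor can make the fully observed ETKF accurate for semilinear parabolic equations.
Having finitely many unstable directions is not sufficient.
For $L>\lambda_4$, $G\ne2L$ and frequent observations, an $O(\gamma^2)$ bound for all autonomous nonlinearities in $\mathcal N_L$ is available, in the sense of Corollary~\ref{cor:threshold}, exactly when the spectral gap condition holds.
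A filter that corrects a fixed set of low modes needs only a large eigenvalue.
The ETKF lets the dynamics choose the directions that it corrects, and a guarantee for the whole class needs a large gap between eigenvalues.

Several questions remain.
Our counterexamples use nonlocal nonlinearities built for the purpose, so they do not decide whether the ETKF is accurate for a given physical model such as the Navier--Stokes equations.
They show that a proof must use more than dissipativity, smoothness and a Lipschitz bound.
Theorem~\ref{thm:periodic} relies on rare values of the Gaussian noise, and the time until capture may be very long.
In Theorem~\ref{thm:autonomous} the failure develops within $O(\log^2(1/\gamma))$ cycles for fixed $N$ and $\alpha$, but the lower bound tends slowly to zero with $\gamma$.
We do not know whether an autonomous model can give a lower bound independent of $\gamma$ for all independent initial ensembles.
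The borderline $G=2L$ and filters with localization are also not covered.

\appendix
\section{A periodic linear equation that shifts the modes}

The construction by two alternating exchanges of neighboring modes, and the resulting property (ii), are due to Eden, Kalantarov and Zelik \cite[Proposition~2.1]{EKZ}.
We divide each rotation into pulses placed between the observation times.
This gives the additional property (iii), which is exact even when the phase is slightly wrong.

\begin{lemma}\label{lem:shift}
Let $(\psi_i)$ be a subsequence of $(\phi_i)$, with eigenvalues $\mu_i$ and closed span $\mathcal W$.
Suppose that $\sup_i(\mu_{i+1}-\mu_i)<2L_1$, and let $h>0$.
For every sufficiently large integer $q$, with $\tau=3qh$, there is a smooth $\tau$-periodic family $S(t)$ of operators on $\mathcal W$, with $\|S(t)\|\le L_1$ and $S=0$ on $[2qh-h/8,\tau+h/8]$, such that the following hold.
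Here $\Phi(t,s)$ is the evolution operator of $dw/dt=-Aw+S(t)w$.
\begin{enumerate}[label=(\roman*)]
\item For $0\le c\le1$ and $w\in\mathcal W$ in the domain of $A$, we have $\ip{(-A+cS(t))w}w\le-\mu_1|w|^2$.
\item The operator $\Phi(\tau,0)$ maps each vector of the chain
\[
 \cdots\to\psi_6\to\psi_4\to\psi_2\to\psi_1\to\psi_3\to\psi_5\to\cdots
\]
to a multiple of the next.
Moreover, $\sup_{t\ge s}e^{R(t-s)}\|\Phi(t,s)\|<\infty$ for every $R>0$.
\item For each $k\ge1$ there are unit vectors $\zeta_0=\psi_{2k},\zeta_1,\dots,\zeta_{3qk}=\psi_1$ such that, for $0\le l<3qk$, $|s|\le h/8$ and all $w\in\mathcal W$,
\[
 \ip{\zeta_{l+1}}{\Phi((l+1)h+s,\,lh+s)w}=c_l(s)\ip{\zeta_l}w,\qquad e^{-h\mu_{2k}}\le c_l(s)\le1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider two families of mutually orthogonal planes: the first spanned by the pairs $\{\psi_{2i-1},\psi_{2i}\}$ and the second by the pairs $\{\psi_{2i},\psi_{2i+1}\}$, $i\ge1$.
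On each plane of the first family, let $\bar\mu$ be the mean of the two eigenvalues, let $D_1=A-\bar\mu I$, and let $J_1$ be the rotation by $\pi/2$ that takes the vector of higher index to that of lower index.
Define $D_2$ and $J_2$ in the same way for the second family, with $D_2\psi_1=J_2\psi_1=0$.
Then $\|D_1\|,\|D_2\|<L_1$.

Let $a:\R\to[0,1]$ be smooth, supported in $[h/8,qh-h/8]$, and equal to $1$ on $[h/4,qh-h/4]$.
Let $\beta\ge0$ be smooth, supported in $[h/3,2h/3]$, with integral $1$.
Put $\Omega(t)=\frac\pi{2q}\sum_{l=0}^{q-1}\beta(t-lh)$ and
\[
 S(t)=a(t)D_1+\Omega(t)J_1+a(t-qh)D_2+\Omega(t-qh)J_2,\qquad0\le t\le\tau .
\]
The first two terms and the last two have disjoint supports in time, and $\sup\Omega=O(1/q)$.
Hence $\|S\|\le L_1$ for large $q$.

For $-h/8\le t\le qh+h/8$, the equation splits over the planes of the first family.
On each of them its generator is
\begin{equation}\label{eq:generator}
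 -(1-a(t))A-a(t)\bar\mu I+\Omega(t)J_1 .
\end{equation}
The same description holds for the second family on $[qh-h/8,2qh+h/8]$, where $\psi_1$ simply decays.
On $[2qh-h/8,\tau+h/8]$ the generator is $-A$.
Since $J_1$ and $J_2$ are skew-symmetric, (i) follows from \eqref{eq:generator} with $ca$ and $c\Omega$ in place of $a$ and $\Omega$.

Since $a=1$ from before the first pulse until after the last, \eqref{eq:generator} produces a positive diagonal map, then a scalar multiple of $J_1$, then another positive diagonal map.
So the first third of the period exchanges the two axes of each plane of the first family, and the second third does so for the second family.
This gives the chain in (ii).
The solution starting at $\psi_i$ decays during one period at rate at least $\mu_{\max\{i-2,1\}}$.
The images of the $\psi_i$ under $\Phi(\tau,0)^n$ are orthogonal, and the chain never repeats an index.
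Therefore
\[
 \|\Phi(\tau,0)^n\|\le\exp\Bigl(-\tau\sum_{i=1}^n\mu_{\max\{i-2,1\}}\Bigr).
\]
Since $\mu_i\to\infty$ and $\|\Phi(t,s)\|\le1$, this proves (ii).

For (iii), put $\zeta_l=\exp(\frac{\pi l}{2q}J_1)\psi_{2k}$ for $0\le l\le q$, so that $\zeta_q=\psi_{2k-1}$.
For $0\le l<q$ and $|s|\le h/8$, the interval $[lh+s,(l+1)h+s]$ contains exactly one whole pulse and meets no other.
On the plane of $\psi_{2k}$, the evolution over this interval is a positive multiple of the rotation $\exp(\frac\pi{2q}J_1)$.
It is preceded by a positive diagonal map only if $l=0$, and followed by one only if $l=q-1$.
Since $\zeta_0$ and $\zeta_q$ are eigenvectors of the diagonal maps, the adjoint of the evolution takes $\zeta_{l+1}$ to $c_l(s)\zeta_l$.
The factor $c_l(s)$ results from decay for a time $h$ at rates between $\mu_{2k-1}$ and $\mu_{2k}$, which gives its bounds.

In the second third of the period we continue in the same way with $J_2$, from $\psi_{2k-1}$ to $\psi_{2k-2}$, or keep $\zeta_l=\psi_1$ if $k=1$.
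In the last third we keep $\zeta_l$ constant.
Repeating this for $k$ periods leads to $\psi_1$ and proves (iii).
\end{proof}

\end{document}
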